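\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mais}{\text{MAIS}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\core}{core}

\begin{document}
\title{An Entanglement-Assisted Converse for the ``Consecutive Complete--$S$'' PICOD Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing (PICOD) a user must decode some message outside its side information set, and may choose which one.
Liu and Tuninetti showed that if there are $m$ messages and every side information set with size in $[\smin:\smax]$ occurs, then the optimal code length is $\ell^*=\min\{m-\smin,\smax+1\}$.
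Their converse starts from an assignment of desired messages to all users.
A quantum code need not define such an assignment, because different decoders may perform incompatible measurements.
This paper shows that the bound holds nevertheless.
For $k$-bit messages and error probability below a positive constant that depends only on $m$, the server must send $\ell^*k-O_m(1)$ bits even with arbitrary finite-dimensional shared entanglement, and as many qubits without entanglement.
The same proof shows that, for fixed $m$, the orthogonal rank and the quantum and entangled chromatic numbers of the distance-$r$ Hamming graph on $[q]^m$ have order $q^{\min\{r,m-r+1\}}$, while the Lov\'asz bound is only $O(q)$.
The acyclic subgraph bound behind the classical converse is itself false with entanglement.
We construct an instance, not of complete--$S$ type, where that bound is at least $7$ for every assignment, yet $6k+12$ bits serve a single receiver that may hold any of the side information sets.
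\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Index Coding (IC), a server holds $m$ messages and sends one codeword to users who already know some of them~\cite{ic}.
Each user must recover a prescribed message.
In Pliable Index CODing (PICOD), any message that is new to the user will do~\cite{bf}.
In the oblivious version of PICOD, the server knows only that the size of the side information set lies in a set $S$.
This is also called the complete--$S$ PICOD.

Freedom to choose the answer is a known source of quantum savings in one-way communication, as in the hidden matching problem~\cite{hm}.
A quantum PICOD decoder can let its measurement decide which message it obtains.
After that measurement it may be unable to run the decoder of another user.
Classical PICOD converses rely on one user imitating many others, so they do not tell us whether quantum resources shorten the code.

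\paragraph*{\bf Past Work}
For the ``consecutive'' case $S=[\smin:\smax]$, Brahma and Fragouli~\cite{bf} found the optimal length of linear codes,
\begin{align}
\label{eq:ell}
\ell^*:=\min\{m-\smin,\ \smax+1\}.
\end{align}
Liu and Tuninetti~\cite{lt} proved that nonlinear codes do no better, and extended the result to several requests per user in~\cite{ltj}.
They showed that every assignment $D$ of desired messages has a large Maximum Acyclic Induced Subgraph (MAIS).
Later converses based on absent receivers~\cite{absent} also start from such an assignment.
Ong and Vellambi~\cite{vp} introduced classical ``very pliable'' codes, in which the decoded index may depend on the message values.

The zero-error problem is related to coloring the Hamming graph $H(m,q,r)$, in which two words of $[q]^m$ are adjacent if they differ in exactly $r$ places.
For fixed $m$, its chromatic number has order $q^{\min\{r,m-r+1\}}$ by the forbidden intersection theorem of Frankl and F\"uredi~\cite{ff}.
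Its quantum chromatic number~\cite{cmnsw} is studied in~\cite{cao,ning}, mainly for growing $m$, where it can be exponentially smaller than the classical one.
The lower bounds in those papers are spectral, and for fixed $m$ the spectral bound is $O(q)$.

\paragraph*{\bf Contributions}
We prove that, for fixed $m$ and sufficiently small error probability, entanglement saves at most a constant number of bits over the linear codes of length~\eqref{eq:ell}, however long the messages are.
We also determine, for fixed $m$ and every $r$, the order of growth in $q$ of three quantum analogues of the chromatic number of $H(m,q,r)$.
Finally, we give an example showing that the bound $\min_D|\mais(D)|$ can fail for an entanglement-assisted receiver whose side information set is unknown to the server.

Our converse therefore avoids assignments altogether.
To each set $J$ of messages we attach a projection, which selects the part of the received state from which the messages in $J$ can be guessed when all the others are known.
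We do not require these projections to commute.
Each user forces an alternating sum of them to vanish on the received state, and a polynomial argument does the rest.
For classical codes this gives another proof of the converse of~\cite{lt} in the limit of long messages.

\paragraph*{\bf Paper Organization}
The model is in Section~\ref{sec:system_model}.
Section~\ref{sec:result} states and derives the results, and Section~\ref{sec:conclusion} lists what remains open.
The claims used along the way are proved in the Appendix.

\section{System Model}
\label{sec:system_model}

\paragraph*{\bf Notation}
We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$.
For $w\in[q]^m$ and $A\subseteq[m]$, we write $w_A=(w_a)_{a\in A}$.
The positive semidefinite order is $\preceq$, and a state is a positive semidefinite matrix of trace one.
Projections are orthogonal, and inner products are linear in the second argument.
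The constants in $O_m(\cdot)$ and $\Theta_m(\cdot)$ depend only on $m$.

\paragraph*{\bf System Model}
The server holds a uniformly distributed $w\in[q]^m$, where $q\geq2$.
Messages of $k$ bits correspond to $q=2^k$.
There is a family $\mathcal{A}$ of proper subsets of $[m]$, which we call users.
The receiver knows $A$ and $w_A$ for some $A\in\mathcal{A}$ that is unknown to the server.
We call $R=[m]\setminus A$ the \emph{missing set} of the user.
In the complete--$S$ PICOD, $\mathcal{A}=\{A:|A|\in S\}$.

An \emph{encoding} is a family of states $\rho_w$, $w\in[q]^m$, on a space of arbitrary finite dimension.
The state $\rho_w$ describes everything the receiver holds after the transmission, apart from its side information.
The encoding has \emph{size} $N$ if there is a state $\sigma$ with
\begin{align}
\label{eq:size}
\rho_w\preceq N\sigma\quad\text{for all } w.
\end{align}
This covers the following three settings.
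In the first and third, $\tau$ is the state of the receiver's share of the entanglement, which does not depend on $w$.
\begin{enumerate}
\item \emph{$b$ bits with entanglement.}
Here $\rho_w=\bigoplus_{x\in\{0,1\}^b}\rho_{w,x}$, with positive semidefinite blocks that sum to $\tau$.
Thus $\rho_w\preceq\Id\otimes\tau$, and $N=2^b$.
\item \emph{$b$ qubits without entanglement.}
Here $\rho_w\preceq\Id$, and $N=2^b$.
\item \emph{$b$ qubits with entanglement.}
Conjugating $\rho_w$ by the $4^b$ Pauli operators on the transmitted qubits and averaging gives $\sigma=2^{-b}\Id\otimes\tau$.
One of the conjugates is $\rho_w$, so $N=4^b$.
\end{enumerate}

A \emph{code} is an encoding together with a measurement for each $A\in\mathcal{A}$ and each value of $w_A$.
The measurement consists of matrices $\Lambda^A_{d,v}(w_A)\succeq0$, for $d\notin A$ and $v\in[q]$, that sum to $\Id$.
The outcome $(d,v)$ asserts that $w_d=v$.
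The code has error at most $\epsilon$ if, for every $A\in\mathcal{A}$,
\begin{align}
\label{eq:error}
\EE_w\sum_{d\notin A}\Tr\big(\Lambda^A_{d,w_d}(w_A)\,\rho_w\big)\geq1-\epsilon .
\end{align}

For classical codes, serving one receiver with an unknown $A$ is the same as broadcasting to all users.
With entanglement one could instead give each user its own share of a multipartite state.
Any such broadcast code is a code in our sense, obtained by handing all the shares to the receiver.
So our converse applies to it as well.

\section{Main Result}
\label{sec:result}

In the first two theorems $S=[\smin:\smax]$, where $0\leq\smin\leq\smax\leq m-1$, and $\ell^*$ is given by~\eqref{eq:ell}.

\begin{thm}
\label{thm:main}
For every $m$ there are $c_m>0$ and $\epsilon_m>0$ such that, for all $q$ and all such $S$, every code of size $N$ and error at most $\epsilon_m$ for the complete--$S$ PICOD satisfies
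\begin{align*}
N\geq c_m\,q^{\ell^*}.
\end{align*}
Hence, for $k$-bit messages and any allowed error in $[0,\epsilon_m]$, the optimal length is $\ell^*k+O_m(1)$ bits with entanglement, $\ell^*k+O_m(1)$ qubits without entanglement, and $\ell^*k/2+O_m(1)$ qubits with entanglement.\hfill$\square$
\end{thm}

Let $G(m,q,S)$ be the graph on $[q]^m$ in which two words are adjacent if the number of places where they agree lies in $S$.
Thus $H(m,q,r)=G(m,q,\{m-r\})$.

The \emph{orthogonal rank} $\xi(G)$ is the least dimension in which the vertices of $G$ can be given complex unit vectors, orthogonal on every edge.
The \emph{entangled chromatic number} $\chi^*(G)$~\cite{bblps} is the least $N$ for which there are a state $\tau$ and matrices $\rho_{w,x}\succeq0$, $x\in[N]$, such that $\sum_x\rho_{w,x}=\tau$ for every vertex $w$, and $\rho_{w,x}\rho_{w',x}=0$ for every edge $ww'$ and every $x$.
The \emph{quantum chromatic number} $\chi_Q(G)$~\cite{cmnsw} is defined in the same way, with projections that sum to $\Id$.
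Clearly $\chi^*\leq\chi_Q\leq\chi$ and $\xi\leq\chi$, where $\chi$ is the chromatic number.

\begin{thm}
\label{thm:graph}
For every $m$ there is $c_m>0$ such that, for all $q$ and all such $S$, every encoding of size $N$ with $\rho_w\rho_{w'}=0$ on all edges of $G=G(m,q,S)$ satisfies $N\geq c_mq^{\ell^*}$.
Hence $\xi(G)$, $\chi^*(G)$ and $\chi_Q(G)$ are all $\Theta_m(q^{\ell^*})$.
In particular, for $H(m,q,r)$ with $r\in[m]$ they are
\begin{align*}
\Theta_m\big(q^{\min\{r,\,m-r+1\}}\big).\tag*{$\square$}
\end{align*}
\end{thm}

For an assignment $D$ of desired messages, $|\mais(D)|$ is the largest length of a sequence of users who desire distinct messages and in which no user knows the message desired by a later one.
The classical converse uses $\min_D|\mais(D)|$ as a lower bound on the code length.

\begin{thm}
\label{thm:mais}
There is a family $\mathcal{A}$ on $m=18$ messages, not of complete--$S$ type, with $|\mais(D)|\geq7$ for every $D$, that has for every $k$ a zero-error entanglement-assisted code of $6k+12$ bits in the single-receiver model of Section~\ref{sec:system_model}.\hfill$\square$
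\end{thm}

\begin{remark}
Suppose that each user must decode $t$ new messages and that $\smax\leq m-t$.
A user with at most $\smax+t-1$ messages can ignore all but $\smax$ of them and still obtain one new message.
Theorem~\ref{thm:main} for $[\smin:\smax+t-1]$ then gives the exponent $\min\{m-\smin,\smax+t\}$.
So the result of~\cite{ltj} for consecutive $S$ extends in the same way.\hfill$\square$
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has three natural limits.
First, $c_m=1$ is impossible in general: for $m=q=3$ and $S=\{1\}$, a zero-error code with $7<3^2$ codewords is given in~\cite{vp}.
Second, $\epsilon_m$ must depend on $m$: for $m=2s+1$ and $S=\{s\}$, sending $s$ randomly chosen messages fails with probability $1/\binom{m}{s}$.
Third, the theorem does not follow from non-signalling alone.
Consider a random access box, as in~\cite{infocausality}, that takes $w$ from the server and $A$ from the receiver.
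It returns a uniform $x\in\mathbb{F}_2^k$ to the server and $x+w_d$ to the receiver, where $d=\min([m]\setminus A)$.
Each output alone is uniform, and the $k$ bits of $x$ serve every $A$.\hfill$\square$
\end{remark}

\begin{remark}
The graph $H=H(m,q,r)$ is vertex- and edge-transitive.
So its Lov\'asz bound $\vartheta(\overline{H})$ equals the spectral bound $1+\lambda_{\max}/|\lambda_{\min}|$~\cite{lovasz}.
Its eigenvalues are the Krawtchouk numbers
\begin{align*}
\sum_a(-1)^a(q-1)^{r-a}\binom{i}{a}\binom{m-i}{r-a},\quad i\in[0:m].
\end{align*}
The largest is $\binom{m}{r}(q-1)^r$, and the one with $i=m-r+1$ is $-(m-r+1)q^{r-1}+O_m(q^{r-2})$.
Thus $\vartheta(\overline{H})=O_m(q)$.
For $m=2r-1$, Theorem~\ref{thm:graph} raises the exponent from $1$ to $r$.\hfill$\square$
\end{remark}

Section~\ref{sub:ach} gives the upper bounds.
Sections~\ref{sub:guess} and~\ref{sub:proj} develop the two ingredients of the converse.
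Sections~\ref{sub:single} and~\ref{sub:interval} complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:graph}.
Section~\ref{sub:mais} proves Theorem~\ref{thm:mais}.

\subsection{Achievability}
\label{sub:ach}

The two linear codes of~\cite{bf,lt} suffice.
One sends the first $\smax+1$ messages.
The other works over a field with at least $m$ elements and sends $m-\smin$ Vandermonde combinations of the messages, from which any $m-\smin$ messages can be recovered given the rest.
The better code uses $\ell^*k$ bits if $2^k\geq m$, and $\ell^*k+O_m(1)$ bits in general.
Superdense coding halves this when qubits and entanglement are both available.

The same codes color $G(m,q,S)$ properly, after embedding $[q]$ in a field of size between $\max\{q,m\}$ and $2\max\{q,m\}$.
Indeed, distinct words with the same codeword agree in more than $\smax$ places under the first code, and in fewer than $\smin$ places under the second.
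So $\chi(G)=O_m(q^{\ell^*})$.

Conversely, the definitions of $\chi^*(G)$ and $\xi(G)$ give encodings of sizes $\chi^*(G)$ and $\xi(G)$ that are orthogonal on edges, as in settings 1 and 2 of Section~\ref{sec:system_model}.
It remains to prove the lower bounds on $N$.

\subsection{Converse Main Ingredient 1: Guesses}
\label{sub:guess}

Fix an encoding.
Consider the functions $f$ from $[q]^m$ to matrices on the receiver's space, with inner product
\begin{align*}
\langle f,g\rangle=\EE_w\Tr\big(f(w)^\dagger g(w)\big).
\end{align*}
The encoding is represented by the unit vector $u(w)=\rho_w^{1/2}$.
A matrix-valued function $L$ acts on this space by $(Lf)(w)=L(w)f(w)$.

For $J\subseteq[m]$, call $L$ a \emph{$(J,\gamma)$-guess} if, for every value of $w_{[m]\setminus J}$,
\begin{align}
\label{eq:guess}
\sum_{w_J}L(w)^\dagger L(w)\preceq\gamma\,\Id .
\end{align}
For $\gamma=1$, this describes a measurement by someone who knows the messages outside $J$ and tries to guess those in $J$.
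The success probability is then $\|Lu\|^2$.
The first claim is the usual bound on that probability (compare~\cite{ns}).

\begin{claim}
\label{claim:count}
If the encoding has size $N$, every $(J,\gamma)$-guess $L$ satisfies $\|Lu\|^2\leq\gamma Nq^{-|J|}$.
\end{claim}

Let $A$ be a user with missing set $R$.
Say that $A$ is \emph{$\delta$-served} if there are Hermitian $(T,4)$-guesses $E_T$, for $\emptyset\neq T\subseteq R$, such that $E_T$ depends only on $w_{A\cup T}$ and
\begin{align}
\label{eq:served}
\Big\|u-\sum_{\emptyset\neq T\subseteq R}E_Tu\Big\|\leq\delta .
\end{align}
The next two claims let us treat both theorems together.

\begin{claim}
\label{claim:decoder}
In a code with error at most $\epsilon$, every user is $\sqrt{\epsilon}$-served.
\end{claim}

\begin{claim}
\label{claim:orth}
If $\rho_w\rho_{w'}=0$ whenever $w$ and $w'$ agree exactly on $A$, then $A$ is $0$-served.
\end{claim}

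\subsection{Converse Main Ingredient 2: Guessing Projections}
\label{sub:proj}

Suppose that the lower bound in Theorem~\ref{thm:main} or Theorem~\ref{thm:graph} fails for some $m$.
There are finitely many intervals $S$.
So, by Claims~\ref{claim:decoder} and~\ref{claim:orth}, for one of them there is a sequence of encodings, indexed by $\nu\in\mathbb{N}$, in which every user is $\delta_\nu$-served and
\begin{align}
\label{eq:bad}
\delta_\nu\to0,\qquad N_\nu\,q_\nu^{-\ell^*}\to0 .
\end{align}
We shall derive a contradiction.

We remove the error terms by the standard ultraproduct construction.
Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$.
On sequences $f=(f_\nu)$ with $\sup_\nu\|f_\nu\|<\infty$, put
$\langle f,g\rangle=\lim_{\mathcal{U}}\langle f_\nu,g_\nu\rangle$.
Dividing out the sequences of norm zero and completing gives a Hilbert space $\mathcal{H}$.
It contains the unit vector $u=(u_\nu)$.
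A sequence $L=(L_\nu)$ of matrix-valued functions with uniformly bounded operator norms acts on $\mathcal{H}$ as a bounded operator.
This action respects sums, products and adjoints.

Call $L=(L_\nu)$ a \emph{$J$-guess} if there is one $\gamma<\infty$ such that every $L_\nu$ is a $(J,\gamma)$-guess.
By~\eqref{eq:guess}, its operator norms are at most $\sqrt{\gamma}$.
Define the closed subspace
\begin{align*}
\mathcal{K}_J=\{f\in\mathcal{H}: Lf=0\text{ for every $J$-guess }L\},
\end{align*}
and let $P_J$ be the projection onto $\mathcal{K}_J^\perp$.

\begin{claim}
\label{claim:nested}
We have $P_\emptyset=\Id$, and $P_JP_B=P_BP_J=P_B$ whenever $J\subseteq B$.
Moreover, $P_Ju=0$ whenever $|J|\geq\ell^*$.
\end{claim}

The next claim takes the place of the decoding chains in~\cite{lt}.

\begin{claim}
\label{claim:cancel}
If $R$ is the missing set of a user, then
\begin{align}
\label{eq:cancel}
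\sum_{J\subseteq R}(-1)^{|J|}P_Ju=0 .
\end{align}
\end{claim}

\begin{example}
For a classical linear code, the counterpart of $P_Ju$ is the indicator that the columns $J$ of the encoding matrix are linearly independent.
If a user with missing set $R$ decodes $w_d$, then column $d$ is outside the span of the other columns of $R$.
Adding or removing $d$ pairs the independent subsets of $R$ of even size with those of odd size.
This is the classical form of~\eqref{eq:cancel}.
Cancellations of this kind are familiar from lower bounds for decision trees~\cite{rv}.
The identity does not mention $d$, so it still makes sense when $d$ is a measurement outcome.\hfill$\square$
\end{example}

We now turn these identities into a statement about a polynomial.
Since $P_\emptyset u=u\neq0$, there is a set $B$ of largest size with $P_Bu\neq0$.
Let $j=|B|$.
Claim~\ref{claim:nested} gives $j<\ell^*$, that is,
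\begin{align}
\label{eq:j}
m-\smax\leq m-j,\qquad j+1\leq m-\smin .
\end{align}
Put $a_J=\langle P_Bu,P_Ju\rangle/\|P_Bu\|^2$.
Then $a_J=0$ for $|J|>j$ by the choice of $B$, and $a_J=1$ for $J\subseteq B$ by Claim~\ref{claim:nested}.
By Claim~\ref{claim:cancel},
\begin{align}
\label{eq:scalar}
\sum_{J\subseteq R}(-1)^{|J|}a_J=0\quad\text{if } m-|R|\in S .
\end{align}

Following the symmetrization method of~\cite{mp}, we average the left side of~\eqref{eq:scalar} over all $R$ with $|R\cap B|=x$ and $|R\setminus B|=y$.
The average is
\begin{align*}
p(x,y)=\sum_{|J|\leq j}(-1)^{|J|}a_J\,
\frac{\binom{x}{|J\cap B|}}{\binom{j}{|J\cap B|}}\,
\frac{\binom{y}{|J\setminus B|}}{\binom{m-j}{|J\setminus B|}} .
\end{align*}
We read this formula as a polynomial in $x$ and $y$.
It has the following three properties.
\begin{enumerate}
\item Its total degree is at most $j$.
\item It vanishes at every $(x,y)\in[0:j]\times[0:m-j]$ with $m-\smax\leq x+y\leq m-\smin$.
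\item $p(x,0)\neq0$ for every integer $x>j$.
\end{enumerate}
The first is clear and the second is~\eqref{eq:scalar}.
For the third, only the sets $J\subseteq B$ contribute at $y=0$, so
\begin{align*}
p(x,0)=\sum_{i=0}^{j}(-1)^i\binom{x}{i}=(-1)^j\binom{x-1}{j}.
\end{align*}
We show that no polynomial has all three properties when~\eqref{eq:j} holds.

\subsection{Converse for the Complete--$S$ PICOD with $|S|=1$}
\label{sub:single}

Let $S=\{s\}$ and $r=m-s$.
By~\eqref{eq:j}, $j<r\leq m-j$.
So Property~2 applies to the $j+1$ points $(x,r-x)$ with $x\in[0:j]$.
The polynomial $x\mapsto p(x,r-x)$ has degree at most $j$, and is therefore zero.
Taking $x=r$ gives $p(r,0)=0$, contrary to Property~3.

\subsection{Converse for the Complete--$[\smin:\smax]$ PICOD}
\label{sub:interval}

{\it Case a) $2j<m$.}
Let $r=\max\{m-\smax,\,j+1\}$.
By~\eqref{eq:j} and $2j<m$, we have $m-r\in S$ and $j<r\leq m-j$.
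The argument of Section~\ref{sub:single} applies with this $r$.

{\it Case b) $2j\geq m$.}
Let $h=m-j$, so that $1\leq h\leq j$.
Take $h$ finite differences of $p$ in the direction $(-1,1)$ and $j+1-h$ in the direction $(-1,0)$.
There are $j+1$ differences in all, so Property~1 gives
\begin{multline*}
\sum_{\alpha=0}^{j+1-h}\sum_{\beta=0}^{h}(-1)^{\alpha+\beta}\binom{j+1-h}{\alpha}\binom{h}{\beta}\\
\times p(j+1-\alpha-\beta,\ \beta)=0 .
\end{multline*}
If $(\alpha,\beta)\neq(0,0)$, the argument of $p$ lies in $[0:j]\times[0:m-j]$.
Its coordinate sum is $j+1-\alpha$, which lies in $[m-j:j+1]$.
By~\eqref{eq:j} and Property~2, the term is zero.
The remaining term gives $p(j+1,0)=0$, contrary to Property~3.

Thus no sequence satisfies~\eqref{eq:bad}.
Together with Section~\ref{sub:ach}, this proves Theorems~\ref{thm:main} and~\ref{thm:graph}.

\subsection{Failure of the MAIS Bound with Entanglement}
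\label{sub:mais}

We prove Theorem~\ref{thm:mais} by building a PICOD around the Greenberger--Horne--Zeilinger (GHZ) game~\cite{mermin}.

\subsubsection{The game}
A \emph{slot} is a pair $i=(g,x)\in[3]\times\{0,1\}$, and we write $\bar\imath=(g,1-x)$.
A \emph{context} is a set $C=\{(1,x_1),(2,x_2),(3,x_3)\}$ with $x_1+x_2+x_3$ even.
Bits $(c_i)_{i\in C}$ \emph{win} $C$ if
\begin{align*}
\sum_{i\in C}c_i\equiv(x_1+x_2+x_3)/2\pmod 2 .
\end{align*}
No choice of six bits wins all four contexts, because each slot lies in two contexts while the right sides sum to $3$.

Let $O_0$ and $O_1$ be the Pauli observables $X$ and $Y$.
Measure $O_{x_g}$ on qubit $g$ of the GHZ state $(|000\rangle+|111\rangle)/\sqrt2$, and write the outcomes as $(-1)^{c_i}$.
These bits always win $C$, since the state has eigenvalue $+1$ for $XXX$ and $-1$ for $XYY$, $YXY$ and $YYX$.

\subsubsection{The instance}
Each slot $i$ has three messages $z_i,w_{i,0},w_{i,1}\in\mathbb{F}_2^k$.
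We identify messages with their indices.
Let $Z$ be the set of the six messages $z_i$, and let $W_i=\{w_{i,0},w_{i,1}\}$.
Let $U_i$ be the set of all messages outside $\{z_i\}\cup W_{\bar\imath}$.
For a context $C$, let
\begin{align*}
U_C=\bigcap_{i\in C}U_i=\{z_i:i\notin C\}\cup\bigcup_{i\in C}W_i .
\end{align*}
The users are those whose missing set $R$ is of at least one of the following types.
\begin{enumerate}
\item $\emptyset\neq R\subseteq Z$.
\item $W_i\subseteq R\subseteq U_i$ for some slot $i$.
\item $R\subseteq U_C$ for some context $C$, and $R$ meets $\{w_{i,c_i}:i\in C\}$ for every $(c_i)_{i\in C}$ that wins $C$.
\end{enumerate}
This is not a complete--$S$ instance, since $\{z_i\}$ is a missing set and $\{w_{i,0}\}$ is not.

\begin{claim}
\label{claim:mais}
For this instance, $|\mais(D)|\geq7$ for every $D$.
\end{claim}

\subsubsection{Encoding}
For every $g\in[3]$ and every array $y=(y_{x,c})_{x,c\in\{0,1\}}$ with entries in $\mathbb{F}_2^k$, the two parties share a pair $(|00\rangle+|11\rangle)/\sqrt2$, labeled $(g,y)$.
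Let $y^g$ be the true array, given by $y^g_{x,c}=w_{(g,x),c}$.
For a slot $i=(g,x)$, let
\begin{align*}
\mathcal{Y}_i=\{y:\ y_{1-x,c}=w_{\bar\imath,c}\text{ for }c=0,1\}.
\end{align*}
This set is determined by the messages in $W_{\bar\imath}$, and $\mathcal{Y}_i\cap\mathcal{Y}_{\bar\imath}=\{y^g\}$.

The server prepares a GHZ state and teleports its qubit $g$ through the pair $(g,y^g)$.
Choosing the pair according to the input is a device of Vaidman~\cite{vaidman}.
The server sends the two bits that name the Pauli correction $V_g$.
The receiver applies $V_g$ to its half of every pair $(g,y)$, so it need not know $y^g$.

Next, for every slot $i=(g,x)$ and every $y\in\mathcal{Y}_i\setminus\{y^g\}$, the server measures $(V_g^\dagger O_xV_g)^{\mathsf T}$ on its half of the pair $(g,y)$.
No pair is used twice.
Write the outcome as $(-1)^{b_i(y)}$.
If the receiver measures $O_x$ on its corrected half, it obtains the same outcome.
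For each slot the server sends
\begin{align*}
\eta_i&=z_i+\sum_{y\in\mathcal{Y}_i\setminus\{y^g\}}y_{x,b_i(y)}\ \in\mathbb{F}_2^k,\\
\theta_i&=\sum_{y\in\mathcal{Y}_i\setminus\{y^g\}}b_i(y)\ \in\mathbb{F}_2 .
\end{align*}
The total length is $6+6(k+1)=6k+12$ bits.

\subsubsection{Decoding}
A user with $R\subseteq U_i$, where $i=(g,x)$, knows $z_i$ and $\mathcal{Y}_i$.
It can \emph{read} slot $i$ by measuring $O_x$ on its half of the pair $(g,y)$ for every $y\in\mathcal{Y}_i$.
Write the outcomes as $(-1)^{b'(y)}$, and put $c_i=b'(y^g)$.
Since $b'(y)=b_i(y)$ for $y\neq y^g$, the user can compute
\begin{align*}
c_i&=\theta_i+\sum_{y\in\mathcal{Y}_i}b'(y),\\
w_{i,c_i}&=\eta_i+z_i+\sum_{y\in\mathcal{Y}_i}y_{x,b'(y)} .
\end{align*}
Here $c_i$ is the result of measuring $O_x$ on qubit $g$ of the GHZ state.

A user of type~2 reads slot $i$ and obtains $w_{i,c_i}\in R$.
A user of type~3 reads the three slots of $C$, which use disjoint sets of qubits.
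The resulting bits win $C$, so one of the three decoded messages lies in $R$.
A user of type~1 chooses $z_i\in R$.
It knows $y^g$ and $\mathcal{Y}_i$, obtains the bits $b_i(y)$ by measurement, and recovers $z_i$ from $\eta_i$.
Every user thus decodes with certainty, which proves Theorem~\ref{thm:mais}.

\section{Conclusion}
\label{sec:conclusion}

For fixed $m$ and sufficiently small error, the classical linear codes for the consecutive complete--$S$ PICOD remain optimal with entanglement, up to an additive constant.
This is so although the MAIS bound does not hold in general in the single-receiver model.
The proof uses only that the guessing projections are nested and that each user imposes one linear identity on them.
Because of the limit in Section~\ref{sub:proj}, it gives no explicit values of $c_m$ and $\epsilon_m$, and it does not address the regime of fixed $q$ and growing $m$.
We do not know whether entanglement lowers the asymptotic code length for some non-consecutive $S$.

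\appendix

\subsection{Proof of Claim~\ref{claim:count}}
By~\eqref{eq:size},
\begin{align*}
\|Lu\|^2&=\EE_w\Tr\big(L(w)^\dagger L(w)\rho_w\big)\\
&\leq N\,\EE_w\Tr\big(L(w)^\dagger L(w)\sigma\big).
\end{align*}
Average first over $w_J$.
By~\eqref{eq:guess}, the last expectation is at most $\gamma q^{-|J|}$.

\subsection{Proof of Claim~\ref{claim:decoder}}
For $d\in R$ put $E_{\{d\}}(w)=\Lambda^A_{d,w_d}(w_A)$, and put $E_T=0$ for $|T|>1$.
Each $E_{\{d\}}$ is a $(\{d\},1)$-guess, because
$\sum_v(\Lambda^A_{d,v})^2\preceq\sum_v\Lambda^A_{d,v}\preceq\Id$.
The matrix $E(w)=\sum_dE_{\{d\}}(w)$ is a sum of distinct elements of one measurement, so $0\preceq E(w)\preceq\Id$.
By~\eqref{eq:error},
\begin{align*}
\|(\Id-E)u\|^2\leq\langle u,(\Id-E)u\rangle\leq\epsilon .
\end{align*}

\subsection{Proof of Claim~\ref{claim:orth}}
Fix $w_A$.
Let $\zeta=(\zeta_{d,v})_{d\in R,\,v\in[q]}$ be independent uniform signs.
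Let $\Pi(\zeta)$ be the projection onto the span of the supports of all $\rho_{w'}$ such that $w'_A=w_A$ and $\zeta_{d,w'_d}=+1$ for every $d\in R$.
For $T\subseteq R$ of odd size, put
\begin{align*}
E_T(w)=2\,\EE_\zeta\Big[\Pi(\zeta)\prod_{d\in T}\zeta_{d,w_d}\Big].
\end{align*}
For $T$ of even size, put $E_T=0$.
Each $E_T$ is Hermitian and depends only on $w_{A\cup T}$.

As $w_T$ varies, the functions $\zeta\mapsto\prod_{d\in T}\zeta_{d,w_d}$ are orthonormal.
For any vector $\phi$, Bessel's inequality gives
\begin{align*}
\sum_{w_T}\|E_T(w)\phi\|^2\leq4\,\EE_\zeta\|\Pi(\zeta)\phi\|^2\leq4\|\phi\|^2 .
\end{align*}
So $E_T$ is a $(T,4)$-guess.

Now fix $w$, and let $\Omega_\pm$ be the event that $\zeta_{d,w_d}=\pm1$ for all $d\in R$.
The identity
\begin{align*}
2\sum_{\substack{T\subseteq R\\|T|\text{ odd}}}\ \prod_{d\in T}t_d=\prod_{d\in R}(1+t_d)-\prod_{d\in R}(1-t_d),
\end{align*}
with $t_d=\zeta_{d,w_d}$, gives
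\begin{align*}
\sum_TE_T(w)=\EE[\Pi(\zeta)\mid\Omega_+]-\EE[\Pi(\zeta)\mid\Omega_-].
\end{align*}
On $\Omega_+$, the word $w$ is one of the words $w'$ that define $\Pi(\zeta)$, so $\Pi(\zeta)u(w)=u(w)$.
On $\Omega_-$, each of those words differs from $w$ at every $d\in R$, and so agrees with $w$ exactly on $A$.
Hence $\Pi(\zeta)u(w)=0$ on $\Omega_-$.
Therefore $\sum_TE_Tu=u$.

\subsection{Proof of Claim~\ref{claim:nested}}
The identity is a $\emptyset$-guess, so $\mathcal{K}_\emptyset=\{0\}$.
If $J\subseteq B$, every $B$-guess is a $J$-guess, because the sum in~\eqref{eq:guess} for $J$ is part of a sum for $B$ and all terms are positive semidefinite.
So $\mathcal{K}_J\subseteq\mathcal{K}_B$, which gives $P_JP_B=P_BP_J=P_B$.
If $|J|\geq\ell^*$, then Claim~\ref{claim:count} and~\eqref{eq:bad} give $Lu=0$ for every $J$-guess $L$.
So $u\in\mathcal{K}_J$.

\subsection{Proof of Claim~\ref{claim:cancel}}
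Let $M=\sum_{J\subseteq R}(-1)^{|J|}P_J$.
Since $\delta_\nu\to0$, the functions in~\eqref{eq:served} define Hermitian $T$-guesses $E_T$ with $u=\sum_TE_Tu$ in $\mathcal{H}$.
It is enough to show that $ME_T=0$ for each nonempty $T\subseteq R$.
Fix $T$ and write $E=E_T$.

Let $J\subseteq R\setminus T$, and let $L$ be a $J$-guess with constant $\gamma$.
The function $E$ does not depend on $w_J$.
So, for every $\nu$ (which we omit from the notation),
\begin{align*}
\sum_{w_T}\sum_{w_J}E L^\dagger LE
&=\sum_{w_T}E\Big(\sum_{w_J}L^\dagger L\Big)E\\
&\preceq\gamma\sum_{w_T}E^2\preceq4\gamma\,\Id .
\end{align*}
Thus $LE$ is a $(J\cup T)$-guess, and it annihilates $\mathcal{K}_{J\cup T}$.
As $L$ was arbitrary,
\begin{align}
\label{eq:maps}
E\,\mathcal{K}_{J\cup T}\subseteq\mathcal{K}_J .
\end{align}

Since $\mathcal{K}_J\subseteq\mathcal{K}_{J\cup T}$, the Hermitian operator $E$ preserves $\mathcal{K}_J$.
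It therefore commutes with $P_J$.
Using~\eqref{eq:maps} again,
\begin{align*}
EP_J(\Id-P_{J\cup T})=P_JE(\Id-P_{J\cup T})=0 .
\end{align*}
By Claim~\ref{claim:nested}, this says that $EP_J=EP_{J\cup T}$.
For $T'\subseteq T$, multiplying on the right by $P_{J\cup T'}$ gives $EP_{J\cup T'}=EP_{J\cup T}$.
Because $T\neq\emptyset$,
\begin{align*}
EM=\sum_{J\subseteq R\setminus T}(-1)^{|J|}EP_{J\cup T}\sum_{T'\subseteq T}(-1)^{|T'|}=0 .
\end{align*}
Both $E$ and $M$ are Hermitian, so $ME=0$.

\subsection{Proof of Claim~\ref{claim:mais}}
Fix $D$, and let $d(R)\in R$ be the message desired by the user with missing set $R$.
Call a set $K$ of messages \emph{stuck} if no user with $R\supseteq K$ has $d(R)\in K$.
The empty set is stuck, and a union of stuck sets is stuck.
So every set $U$ has a largest stuck subset $\core(U)$, which is monotone in $U$.
The missing set of a user is never stuck.

If $\core(I)=\emptyset$, then $|\mais(D)|\geq|I|$.
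Indeed, as long as $I$ is nonempty, some user has $R\supseteq I$ and $d(R)\in I$.
We list that user, delete $d(R)$ from $I$, and repeat.
No listed user knows a message that is deleted later.

For each slot $i$, the set $\core(U_i)$ is not of type~2.
So it omits $w_{i,c_i}$ for some bit $c_i$.
These six bits lose some context $C$.
By monotonicity, $\core(U_C)$ omits $w_{i,c_i}$ for all $i\in C$.
The set $\core(U_C)$ is also not of type~3.
So it omits all of $\{w_{i,c'_i}:i\in C\}$ for some bits $(c'_i)_{i\in C}$ that win $C$.
The two triples are different, and hence
\begin{align*}
V=\Big(\bigcup_{i\in C}W_i\Big)\setminus\core(U_C)
\end{align*}
has at least four elements.

Let $I=V\cup\{z_i:i\notin C\}$, so that $I\subseteq U_C$ and $|I|\geq7$.
Then $\core(I)\subseteq I\cap\core(U_C)\subseteq Z$.
Since $\core(I)$ is not of type~1, it is empty.
Therefore $|\mais(D)|\geq7$.

\end{document}
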